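\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{paralist}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\Proof}{\noindent\textbf{Proof:~}}
\newcommand{\QED}{\nobreak\hfill$\blacksquare$\par\medskip}
\newcommand{\para}[1]{\par\smallskip\noindent$\blacktriangleright$~\emph{#1}}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\Zmax}{Z_{\max}}
\newcommand{\bc}{b_c}
\newcommand{\CCW}{\textsf{cComb}\xspace}
\newcommand{\CCR}{\textsf{cCast}\xspace}
\newcommand{\CW}{\textsf{cW}\xspace}
\newcommand{\CR}{\textsf{cR}\xspace}

\title{\textbf{Combining With the Cloud, Without Sparse Covers}}
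\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the combining problem in the ``computing with the cloud''
model of Afek, Giladi and Patt-Shamir. Each of $n$ processors holds an
$s$-bit input, and the product of the inputs has to be written to a
passive storage node. Their main theorem states that if the operator is
associative and commutative, links are symmetric, and links between
processors carry at least $s$ bits per round, then $O(\Zmax\log^2 n)$
rounds suffice. Here $\Zmax$ is, up to a constant factor, the time the
worst-placed processor needs to upload $s$ bits with the help of the
others, and the topology may be preprocessed off-line. Their proof rests
on the sparse cover theorem of Awerbuch and Peleg.

We give a short, self-contained proof in which a maximal family of
disjoint balls takes the place of the sparse cover. Under the same
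assumptions, it gives the stronger bound $O(\Zmax\log n)$. It also
delivers an $s$-bit file from the cloud to all processors in $O(\Zmax)$
rounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A processor with a slow connection to cloud storage and fast connections
to its neighbors can speed up an upload by asking them for help. Afek,
Giladi and Patt-Shamir~\cite{AGP} introduced the \emph{computing with the
cloud} model (CWC) to study such cooperation. Their main result is a
near-optimal algorithm for storing in the cloud the sum, or any other
commutative combination, of inputs held by all processors.

For an example, take a ring of $n$ processors, each holding an $s$-bit
vector, with $s\le n$. Suppose that ring links carry $s$ bits per round
and cloud links carry a single bit. An arc of $\sqrt s$ processors can add
up its vectors in $O(\sqrt s)$ rounds, and by pooling its cloud links it
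can upload or download a vector in $O(\sqrt s)$ rounds as well. If we cut
the ring into such arcs and add their sums in pairs through the cloud, we
are done in $O(\sqrt s\log n)$ rounds.

In a general graph the natural substitute for an arc is a ball, but balls
of the required radii need not tile the graph. For this reason \cite{AGP}
uses overlapping clusters, limits the overlap by means of sparse
covers~\cite{AP90}, and lets the clusters that share a node take turns.

The point of this paper is that overlap can be avoided altogether. The
groups that pool their cloud links should be disjoint, but \emph{they do
not have to cover the graph}. It is enough that every input is close to
one of them, and any maximal family of disjoint balls of a common radius
has this property.

\subsection{Model Specification}

We work in the \emph{$s$-fat-links} networks of~\cite{AGP}. Such a network
has a set $V_p$ of $n\ge2$ \emph{processing nodes} and one \emph{cloud
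node}. Every link has an integral bandwidth, the same in both directions.
The \emph{local links} form a graph $G_p$ on $V_p$, and each of them has
bandwidth at least $s$. The link between $i\in V_p$ and the cloud has
bandwidth $\bc(i)$, and we write $\bc(B)=\sum_{i\in B}\bc(i)$ for
$B\subseteq V_p$. Distances are counted in hops in $G_p$, and $B_k(i)$ is
the ball of radius $k$ around $i$.

Time is divided into synchronous rounds. In a round, a processing node
receives what was sent to it in the round before, computes, and sends on
each link at most as many bits as the bandwidth allows. The cloud only
stores files. In each round, node $i$ may ask it to read or to write a
range of at most $\bc(i)$ bits of a file, and the request is served in the
next round. A read returns the contents of that range and nothing else.
Several nodes may read a position at once, but while a position is being
written no other request may touch it.

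As in \cite{AGP}, structures that depend only on the network and on $s$
are computed in a preprocessing stage, which is not counted in the number
of rounds.

\subsection{Problems Considered and Main Results}

We use the following tasks from \cite{AGP}.
\begin{compactitem}
\item $\CW_i$ \emph{(cloud write)} and $\CR_i$ \emph{(cloud read):} copy
  an $s$-bit string from node $i$ to a cloud file, or from a cloud file to
  node $i$, respectively.
\item \CCW \emph{(cloud combine):} given an input $S_i\in\{0,1\}^s$ at
  every node $i$ and an associative operator $\otimes$ on $\{0,1\}^s$,
  store the product $S_1\otimes\cdots\otimes S_n$ in the cloud.
\item \CCR \emph{(cloudcast):} deliver an $s$-bit cloud file to all
  processing nodes.
\end{compactitem}
Running times are expressed by the following parameter.

\begin{definition}[\cite{AGP}]\label{def:Z}
The \textbf{cloud radius} of node $i$ is
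\[
 k(i)=\min\bigl(\{\mathrm{diam}(G_p)\}\cup
      \{k\ge0\mid (k+1)\cdot\bc(B_k(i))\ge s\}\bigr),
\]
and its \textbf{timespan} is
\[
 Z_i=k(i)+\frac{s}{\bc(B_{k(i)}(i))}~.
\]
The \textbf{maximal timespan} is $\Zmax=\max_{i\in V_p}Z_i$.
\end{definition}

We assume that every node has a path of positive bandwidth to the cloud,
so that $\Zmax$ is finite. Throughout the paper,
\[
 r=\ceil{\Zmax}.
\]
Since rounds are indivisible, $\Zmax$ stands for $r$ in asymptotic bounds,
including those quoted from~\cite{AGP}. (This matters only if $\Zmax<1$,
in which case every cloud link is wider than $s$.) Logarithms are to
base~$2$.

The main theorem of \cite{AGP} (Theorem~3.15 there) says that in an
$s$-fat-links network, \CCW with a commutative operator takes
$O(\Zmax\log^2n)$ rounds. We prove, under the same assumptions, that
\[
 (4r+2)\,(1+\ceil{\log n})=O(\Zmax\log n)
\]
rounds suffice (Theorem~\ref{thm:comb}). The proof invokes no outside
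result.

We add two short complements. First, \CCR in an $s$-fat-links network
takes $O(\Zmax)$ rounds (Theorem~\ref{thm:cast}). This improves the
$O(\Zmax\log^2n)$ bound of \cite[Theorem~3.18]{AGP} and matches the lower
bound of \cite[Theorem~3.19]{AGP}. Second, a classical PRAM lower bound
shows that deterministic algorithms for \CCW need the remaining factor of
$\log n$ on some networks with $\Zmax=1$ (Theorem~\ref{thm:lb}).

\paragraph{Overview of techniques.}
The definition of $\Zmax$ implies that every ball of radius $r$ can move
$s$ bits to or from the cloud in $O(r)$ rounds. We pick a maximal family
of disjoint balls of radius $r$ and call their centers \emph{leaders}. By
maximality, every node is within $2r$ hops of a leader, so the inputs can
be combined at the leaders in $2r$ rounds. By disjointness, all leaders
can use the cloud at the same time, so the number of partial products can
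be halved every $O(r)$ rounds.

\paragraph{Paper organization.}
Sec.~\ref{sec:rw} implements reading and writing inside a ball.
Sec.~\ref{sec:comb} proves the main theorem and the two complements.
Sec.~\ref{sec:conc} lists open problems.

\subsection{Related Work}

The model and the theorem are due to Afek, Giladi and
Patt-Shamir~\cite{AGP}; all numbering and comparisons here refer to the
arXiv version of their paper. We keep their plan of combining first over
local links and then along a binary tree through the cloud. Our
Lemma~\ref{lem:rw} is their implementation of \CW and \CR, run with the
same radius at all nodes and proved again in full. Splitting a computation
into a local stage and a global stage goes back at least to work on
networks with a multiaccess channel~\cite{ALSY}.

It is a standard fact about metric spaces that a maximal packing by equal
balls becomes a covering when the radius is doubled. In distributed
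computing, the centers of such a packing are known as a \emph{ruling
set}~\cite{AGLP}. Kuhn and Schneider~\cite{KS20} used clusters around a
ruling set to pool global bandwidth in the HYBRID model~\cite{AHKSS20}.

The work closest to ours in technique is by Chang, Hecht, Leitersdorf and
Schneider~\cite{CHLS}. Inspired by \cite{AGP}, they define an analogue of
$\Zmax$ for HYBRID, called neighborhood quality. Using ruling sets, they
solve dissemination and aggregation within polylogarithmic factors of this
parameter. Their aggregation acts coordinate-wise on $O(\log n)$-bit
values, and all their nodes have the same global bandwidth. They also
build the clusters, and a virtual tree over them, on-line, which is not
required in \cite{AGP} or here.

\paragraph{Discussion.}
The ingredients of our proof are therefore all known. Our contribution is
to show that they suffice for the theorem of \cite{AGP}, and that most of
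the original argument can then be dropped. The sparse cover theorem is no
longer needed. Nor are the timespans of general clusters and covers, the
time multiplexing among clusters, or the home clusters and unit inputs
that prevent an input from being counted twice. The multiplexing is what
cost the additional logarithmic factor.

\section{Communication Primitives Within a Ball}
\label{sec:rw}

In this section we recall two standard tree operations~\cite{Peleg}, and
use them to access the cloud.

Consider a rooted tree of local links whose depth is at most $d$. A local
link carries a whole $s$-bit string in one round, so the root can
\emph{broadcast} such a string to the tree in $d$ rounds. In the other
direction, suppose that each tree node holds an $s$-bit string, and fix an
associative and commutative operator on $\{0,1\}^s$. In round
$t=1,\dots,d$, each node of depth $d-t+1$ multiplies its own string by
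those received from its children, and sends the result to its parent. By
induction, each node sends the product over its subtree, so after $d$
rounds the root can compute the product over the whole tree. This is a
\emph{convergecast}.

\begin{lemma}\label{lem:rw}
For every node $i$ of an $s$-fat-links network, each of $\CW_i$ and
$\CR_i$ can be performed in $2r+1$ rounds by the nodes of $B_r(i)$ alone.
\end{lemma}

\Proof
Both summands of $Z_i$ are at most $r$, and hence
\[
 r\cdot\bc(B_r(i))~\ge~r\cdot\bc(B_{k(i)}(i))~\ge~s~.
\]
We can therefore partition the $s$ positions of the file into (possibly
empty) ranges $I_v$, one for each $v\in B_r(i)$, with
$|I_v|\le r\cdot\bc(v)$. Node $v$ can read or write $I_v$ in $r+1$ rounds:
$r$ rounds of requests, and one more for the last request to be served.
The ranges are disjoint, so all nodes of the ball may do this together.

Fix a BFS tree of $B_r(i)$ rooted at $i$; its depth is at most $r$. To
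write, $i$ broadcasts the string over the tree, and then each $v$ writes
the bits in $I_v$. To read, each $v$ reads the bits in $I_v$ and fills all
other positions with zeros, and then a convergecast with bitwise OR
assembles the file at $i$.
\QED

\section{Computing \& Disseminating Combined Values}
\label{sec:comb}

\subsection{Combining Commutative Operators}

We can now prove the main result.

\begin{theorem}\label{thm:comb}
In any $s$-fat-links network, and for any associative and commutative
operator on $\{0,1\}^s$, Alg.~\ref{alg:comb} solves \CCW in at most
$(4r+2)(1+\ceil{\log n})=O(\Zmax\log n)$ rounds.
\end{theorem}

\begin{algorithm}[ht]
\caption{\CCW using disjoint balls}
\label{alg:comb}
\begin{algorithmic}[1]\small
\STATE\label{st:pack} Choose a maximal set of \emph{leaders}
  $u_1,\dots,u_m$ whose balls $B_r(u_j)$ are pairwise disjoint
  \hfill{\em // preprocessing}
\STATE\label{st:forest} Give each non-leader a parent: a neighbor that is
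  one hop closer to the set of leaders
  \hfill{\em // preprocessing}
\STATE\label{st:local} Convergecast the inputs in every tree of the
  resulting forest; let $X_j$ be the product obtained at $u_j$
\WHILE{$m>1$}
  \STATE $h:=\ceil{m/2}$
  \STATE\label{st:write} For all $1\le j\le m-h$ in parallel, $u_{h+j}$
    writes $X_{h+j}$ to file $f_{h+j}$
  \STATE\label{st:read} For all $1\le j\le m-h$ in parallel, $u_j$ reads
    $f_{h+j}$ and sets $X_j:=X_j\otimes X_{h+j}$
  \STATE $m:=h$
\ENDWHILE
\STATE\label{st:out} $u_1$ writes $X_1$ to the output file
\end{algorithmic}
\end{algorithm}

\Proof
Let $v$ be any processing node. By maximality, $B_r(v)$ meets the ball of
some leader, so $v$ is within $2r$ hops of that leader. Hence
Step~\ref{st:forest} defines a spanning forest of $G_p$ of depth at most
$2r$, whose roots are the leaders. Step~\ref{st:local} thus takes $2r$
rounds. Every node lies in exactly one tree, so after this step
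\begin{equation}\label{eq:inv}
 X_1\otimes\cdots\otimes X_m~=~S_1\otimes\cdots\otimes S_n~.
\end{equation}
An iteration of the loop multiplies each of $X_{h+1},\dots,X_m$ into one
of $X_1,\dots,X_h$ (note that $m-h\le h$) and then discards it. By
commutativity this preserves \eqref{eq:inv}, so Step~\ref{st:out} writes
the required product.

All reads and writes are done by Lemma~\ref{lem:rw}. Operations that run
in parallel belong to different leaders and concern different files. Since
the balls of the leaders are disjoint, these operations share no
processing node, link or file position. Each execution of
Step~\ref{st:write}, \ref{st:read} or~\ref{st:out} therefore takes $2r+1$
rounds. There are at most $\ceil{\log n}$ iterations, so the total number
of rounds is at most $2r+(4r+2)\ceil{\log n}+(2r+1)$, which is within the
stated bound.
\QED

\para{Remarks.}
\begin{compactitem}
\item The preprocessing is deterministic and takes polynomial time. For
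  Step~\ref{st:pack}, scan the nodes in any order and keep a node if its
  ball avoids the balls kept so far. Step~\ref{st:forest} is one BFS
  started from all the leaders.
\item The forest is used only in Step~\ref{st:local}, and the balls carry
  messages only after it. This is why we never have to relate the trees to
  the balls.
\end{compactitem}

\subsection{Cloudcast and a Lower Bound}

The same leaders and forest also serve for dissemination.

\begin{theorem}\label{thm:cast}
In any $s$-fat-links network, \CCR can be solved in $4r+1=O(\Zmax)$
rounds.
\end{theorem}

\Proof
All leaders read the file by Lemma~\ref{lem:rw}. Their balls are disjoint
and concurrent reads are allowed, so this takes $2r+1$ rounds. Each leader
then broadcasts the file over its tree in $2r$ rounds.
\QED

Finally, we show that the factor $\log n$ in Theorem~\ref{thm:comb} cannot
be replaced by $o(\log n)$ for deterministic algorithms. For this purpose
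only, we use a theorem of Cook, Dwork and Reischuk.

\begin{theorem}[\cite{CDR}]\label{thm:cdr}
A deterministic concurrent-read, exclusive-write PRAM needs
$\Omega(\log n)$ steps to compute the OR of $n$ bits, regardless of the
number of processors, the size of the memory, and the computation allowed
within a step.
\end{theorem}

\begin{theorem}\label{thm:lb}
Let $s=1$, let $G_p$ be a ring of $n\ge3$ nodes, and let all local and
cloud links have bandwidth $1$. Then $\Zmax=1$, and every deterministic
algorithm for \CCW with the operator OR takes $\Omega(\log n)$ rounds.
\end{theorem}

\Proof
By Definition~\ref{def:Z}, $k(i)=0$ and $Z_i=1$ for all $i$. We simulate
the algorithm on a PRAM with one processor per processing node, one cell
per direction of each ring link, and one cell per position of each file.
In a round, a node receives at most two local messages, sends at most two,
and accesses at most one file position. Thus a round costs $O(1)$ PRAM
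steps. Each link cell has a single writer and cloud writes are exclusive,
so no two processors write to a cell simultaneously. The claim follows
from Theorem~\ref{thm:cdr}.
\QED

\section{Conclusion and Open Problems}
\label{sec:conc}

We have shown that in fat-links networks, a maximal family of disjoint
balls is enough to combine commutative operators in $O(\Zmax\log n)$
rounds and to cloudcast in $O(\Zmax)$ rounds.

The lower bound for \CCW that holds in every fat-links network is
$\Omega(\Zmax)$ \cite[Theorem~3.17]{AGP}, and Theorem~\ref{thm:lb}
concerns only $\Zmax=1$. Is there a commutative operator that requires
$\Omega(\Zmax\log n)$ rounds on networks where $\Zmax$ is large?

Our argument also depends on fat links, since it moves a whole operand
across a local link in one round. It does not address the question, raised
in \cite{AGP}, of near-optimal combining in networks with arbitrary
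bandwidths.

\end{document}
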